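# Neural Operators at the Edge of Chaos Are Stable up to Radius √m/L², and No Further

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimization guarantees for Deep Operator Networks (DONs) and Fourier Neural Operators (FNOs) rest on Hessian bounds that hold throughout a spectral-norm ball around initialization. At width $m$ and depth $L$, existing bounds allow a radius of order $\sqrt m$ with constants polynomial in $L$. However, they need an initialization so small that the features of different inputs merge exponentially fast. We determine the radius at the edge of chaos, where this collapse stops, for smooth non-affine activations with a stable positive limiting variance. In wide networks, all layer-to-layer Jacobians stay of order $\sqrt L$ throughout the ball if and only if its radius is $O(\sqrt m/L^2)$. Within a small multiple of this radius, the restricted strong convexity (RSC) and smoothness estimates hold with polynomial constants. At radius $\epsilon\sqrt m$, rank-one perturbations force the Hessian and RSC constants to be at least $\exp(\Omega(L\sqrt\epsilon))$. The exponent comes from the curvature of the activation: linear networks tolerate radius $\sqrt m/L^{3/2}$.

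## 1 Introduction

DONs (Lu et al., 2021) and FNOs (Li et al., 2021) learn maps between function spaces. Cisneros-Velarde, Shrimali and Banerjee (2025), henceforth CSB, analyze gradient descent for both models through RSC and smoothness of the loss. Their estimates hold while every weight matrix stays within spectral distance $\rho$ of its initial value. One of the two benefits of width they identify is that $\rho$ can be of order $\sqrt m$ while all constants remain polynomial in the depth.

This requires the initial weights to have standard deviation $\sigma\le 1/2$. In a wide network, each layer then at least halves the distance between the representations of two inputs. We ask how much of the neighborhood survives at the *edge of chaos*, the variance at which small differences between inputs neither decay nor grow exponentially.

**We show that the threshold radius is $\rho\asymp\sqrt m/L^2$.** Below it, the estimates used by CSB extend to the edge of chaos with polynomial constants (Theorems 1 and 3). At radius $\epsilon\sqrt m$, the best possible constants are at least $\exp(\Omega(L\sqrt\epsilon))$ (Theorems 2 and 4). The threshold is sharp up to constants for keeping the Jacobians at their initial order. It is sharp up to a factor $\log^2L$ for keeping the Hessian and RSC constants polynomial.

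**The difficulty in the upper bound** is that the perturbation may depend on all the weights, and it changes the activation derivatives in every later layer. A net of the possible forward passes is too large for a direct union bound. We instead hide the perturbation in artificial Gaussian noise, and we modify the activation so that the noise causes almost no bias. Averages over the noise concentrate at speed $m^2$ in the weights, which is fast enough to cover the whole ball.

**The difficulty in the lower bound** is that linear networks are still stable far beyond this radius, so the construction must use curvature. Our perturbations annihilate the tangent vector that they amplify. They only steer the forward pass, and $\phi''$ converts this steering into growth.

**Paper Organization.** Section 2 discusses earlier work and Section 3 defines the models. Section 4 gives the stability radius and Section 5 applies it to DONs and FNOs. Section 6 compares it with the linear case and Section 7 concludes. The proofs are in the appendices.

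**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm. For a vector or matrix $a$ with $m$ rows, $|a|=\|a\|_F/\sqrt m$. For $a\in\mathbb R^m$, $\langle a\rangle=\frac1m\sum_i a_i$. Scalar functions and products of vectors act entrywise. "With high probability" (w.h.p.) means with probability tending to one as $m\to\infty$, with the depth, the relative radius and the data fixed. Constants $c,C>0$ never depend on $m$, $L$ or $\epsilon$.

## 2 Related Work

**Bounds near initialization.** For smooth fully connected networks, the bounds of Du et al. (2019) and Liu et al. (2020) are exponential in depth. Banerjee et al. (2023) obtained polynomial Hessian bounds when, up to lower-order terms, $2\sigma+\rho/\sqrt m\le1$, and CSB extended them to neural operators. For critically initialized ReLU networks, Allen-Zhu et al. (2019) prove stability at relative radius of order $L^{-9/2}(\log m)^{-3}$. Du and Hu (2019) treat deep linear networks. We are not aware of an earlier matching pair of bounds on the radius in the setting studied here.

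**Signal propagation.** The variance map and the edge of chaos used below come from Poole et al. (2016) and Schoenholz et al. (2017). Xiao et al. (2020) relate them to the conditioning of the tangent kernel. Pennington et al. (2017) found the $\sqrt L$ scale of the critical Jacobian. Poole et al. (2016) and Singh and Singh (2026) show that curvature accumulates with depth. These results describe the network at initialization, whereas ours concern the worst point of a ball.

**Techniques.** Paying for a displacement by a Gaussian change of measure is familiar from PAC-Bayes analysis (e.g., Nagarajan and Kolter, 2019). Making a local average concentrate fast enough to hold at all centers resembles the approach of Subag (2018) to spin glasses. Our lower bound uses the master theorem of Yang (2020). It analyzes a single gradient step in each block of layers, as Montanari and Wu (2022) do for adversarial inputs.

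## 3 Neural Operators and Their Neighborhoods

Both models are built from a *backbone* with input $x\in\mathbb R^d$, $\|x\|=\sqrt d$, and $L\ge2$ hidden layers of width $m$:

$$h_1=W_1x/\sqrt d+b_1,\qquad \alpha_l=\phi(h_l),\qquad h_{l+1}=A_{l+1}\alpha_l+b_{l+1}.$$

A *head* is a function $f=v^\top\alpha_L/\sqrt m$.

- A **DON** has two independent backbones with $A_l=W_l/\sqrt m$, called the branch and the trunk. With heads $f_1,\dots,f_K$ on the branch and $g_1,\dots,g_K$ on the trunk, its output is $G=\sum_kf_kg_k$.
- An **FNO**, in the form studied by CSB, has one backbone with $A_l=(W_l+F^\top R_lF)/\sqrt m$. Its output is one head, $G=f$.

We take $F$ to be a real orthogonal form of the Fourier transform, so that preactivations are real. The factor $1/\sqrt d$ follows Banerjee et al. (2023) and the appendix of CSB. The biases are not trained, and CSB take them to be zero.

**Assumption 1 (Activation function).** The function $\phi\in C^6(\mathbb R)$ is not affine, $|\phi'|\le1$, and its derivatives of orders two to six are bounded.

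**Assumption 2 (Initialization).** The following are independent. The entries of $W_1$ are $\mathcal N(0,\sigma_{\rm in}^2)$ with $\sigma_{\rm in}>0$. The entries of $b_l$ are $\mathcal N(0,\sigma_b^2)$ with $\sigma_b\ge0$. For $l\ge2$, the initial value $M_l$ of $A_l$ has i.i.d. $\mathcal N(0,\sigma^2/m)$ entries. The head vectors are uniform on the unit sphere.

For an FNO whose $W_l$ and $R_l$ have Gaussian entries of variances $\sigma_w^2$ and $\sigma_r^2$, this holds with $\sigma^2=\sigma_w^2+\sigma_r^2$.

**Definition 1 (Neighborhood).** In the ball $\mathcal B_\epsilon$, each head vector moves by at most a fixed $\rho_1>0$. For a DON, each $W_l$ moves by at most $\rho=\epsilon\sqrt m$ in spectral norm. For an FNO, $W_l$ and $R_l$ move by at most $\rho_w>0$ and $\rho_r>0$, where $\rho_w+\rho_r=\epsilon\sqrt m$.

In both models, the possible layer matrices are exactly $A_l=M_l+E_l$ with $\|E_l\|\le\epsilon$.

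For $H\sim\mathcal N(0,q)$, define

$$V(q)=\sigma^2\,\mathbb E\phi(H)^2+\sigma_b^2,\qquad \chi(q)=\sigma^2\,\mathbb E\phi'(H)^2 .$$

Let $\bar q_1=\sigma_{\rm in}^2+\sigma_b^2$ and $\bar q_{l+1}=V(\bar q_l)$.

**Assumption 3 (Edge of chaos).** We have $\bar q_l\to q_*>0$, $|V'(q_*)|<1$ and $\chi(q_*)=1$.

**Remark 1 (Examples).** For a suitable $\sigma$, the assumptions hold for the logistic sigmoid without biases, which is within the model of CSB. They also hold for $\tanh$ with any $\sigma_b>0$ and a suitable $\sigma$. Appendix A verifies both.

**Remark 2 (Why $\chi(q_*)=1$).** If $\chi(q_*)<1$, features of different inputs merge exponentially fast, and the limiting tangent kernel is exponentially ill-conditioned. If $\chi(q_*)>1$, the Jacobian is exponentially large already at initialization (Schoenholz et al., 2017; Xiao et al., 2020). The polynomial regime of CSB has $\chi\le1/4$.

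## 4 The Stability Radius

Assumptions 1–3 hold from now on. Fix an input and write

$$J_{k,l}=\frac{\partial h_k}{\partial h_l}=A_kD_{k-1}\cdots A_{l+1}D_l,\qquad D_l=\operatorname{diag}\phi'(h_l).$$

The constants in this section depend only on $\phi,\sigma,\sigma_{\rm in},\sigma_b$.

**Theorem 1 (Stability).** *If $\epsilon\le c/L^2$, then w.h.p. every point of $\mathcal B_\epsilon$ satisfies*

$$|h_l|\le C,\qquad \|J_{k,l}\|\le C\sqrt L\qquad(1\le l\le k\le L).$$

**Theorem 2 (Instability).** *Let $0<\epsilon\le1$. W.h.p. there are matrices $E_2,\dots,E_L$, of rank at most one and norm at most $\epsilon/2$, such that the backbone with $A_l=M_l+E_l$ and unchanged first layer satisfies $c\le|\alpha_L|\le C$ and*

$$\|J_{L,1}\|\ge\Big\|\frac{\partial\alpha_L}{\partial h_1}\Big\|\ge c\sqrt L\,\exp\big(cL\sqrt\epsilon\big).$$

The proofs are in Appendices B and C. Thus the Jacobians are $O(\sqrt L)$ throughout a ball of radius $c\sqrt m/L^2$, and such a bound forces $\rho=O(\sqrt m/L^2)$. This is the sense in which the threshold is sharp.

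**Remark 3 (Frobenius balls).** The perturbations in Theorem 2 have rank at most one. The threshold is therefore the same for layerwise Frobenius balls.

## 5 Optimization Analysis for DONs and FNOs

Let $\mathcal L=\overline{(G-y)^2}$, where the bar is an average over a finite training set with labels $y$. For a displacement $\delta=(\delta_f,\delta_g)$ of a DON, put

$$X(\delta)=\sum_k(\nabla f_k^\top\delta_f)(\nabla g_k^\top\delta_g).$$

**Definition 2 (Restricted sets of CSB).** Fix $\kappa\in(0,1)$. The set $Q_\kappa(\theta)$ consists of the points $\theta+\delta$ with $|\cos(\delta,\nabla\bar G)|\ge\kappa$. For a DON we also require $\overline{(G-y)X(\delta)}\ge0$, and $X(\delta)\le0$ at every sample. All quantities are evaluated at $\theta$.

The RSC estimate of CSB at $\theta$ has the form

$$\mathcal L(\theta+\delta)\ge\mathcal L(\theta)+\nabla\mathcal L(\theta)^\top\delta+\frac12\Big(2\kappa^2\|\nabla\bar G\|^2-\frac{c_1}{\sqrt m}\Big)\|\delta\|^2 \tag{1}$$

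for all $\theta+\delta\in Q_\kappa(\theta)\cap\mathcal B_\epsilon$ with $\|\delta\|\le\rho_2$. Constants may now also depend on $K,\rho_1,\kappa$ and $\max|y|$.

**Theorem 3 (RSC and smoothness at the edge of chaos).** *If $\epsilon\le c/L^2$, then w.h.p. the following hold throughout $\mathcal B_\epsilon$.*

1. *Every head satisfies $|f|\le C$, $\|\nabla f\|\le C$ and $\|\nabla^2f\|\le CL^{7/2}/\sqrt m$ at every training input.*
2. *The loss is $C$-smooth.*
3. *Inequality (1) holds with $c_1=CL^{7/2}$, where $\rho_2=1$ for FNOs and $\rho_2=m^{-1/2}$ for DONs.*

**Theorem 4 (Lower bounds on the constants).** *Let $0<\epsilon\le1$, and consider either model with one training sample. W.h.p. there is a point $\theta^\star$ strictly inside $\mathcal B_\epsilon$ with the following properties.*

1. *Some head satisfies $\|\nabla^2f(\theta^\star)\|\ge c\sqrt{L/m}\,\exp(cL\sqrt\epsilon)$.*
2. *If (1) holds at $\theta^\star$ for both labels $y=\pm1$ and some $\rho_2>0$, then $c_1\ge c\sqrt L\exp(cL\sqrt\epsilon)$.*

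Both are proved in Appendix D.

**Remark 4 (How far width enlarges the neighborhood).** A Hessian or RSC constant that is polynomial in $L$ and valid on the whole ball requires $\rho=O(\sqrt m\,\log^2L/L^2)$. If $\rho$ is a fixed fraction of $\sqrt m$, both constants are exponential in $L$.

## 6 Comparison between Nonlinear and Linear Networks

For $\phi(t)=t$ and $\sigma=1$, the initial products satisfy $\|M_k\cdots M_{l+1}\|\le C\sqrt L$ w.h.p. (see Du and Hu, 2019). Telescoping gives

$$\max_{k,l}\|J_{k,l}\|\le C\sqrt L+C\epsilon L^{3/2}\max_{k,l}\|J_{k,l}\|.$$

Linear networks are therefore stable for $\epsilon\le cL^{-3/2}$. The same exponent governs the resolvent of a circular operator (Haagerup et al., 2010). At that radius, Theorem 2 gives growth $\exp(\Omega(L^{1/4}))$ under our assumptions.

The proof of Theorem 2 shows where the difference arises. Over a block of $T$ layers, perturbations aligned with a backward pass accumulate in the preactivations. Through $\phi''$, they accumulate a second time in the tangent vector. The squared norm of that vector gains a relative amount of order $\epsilon^2T^4$, so a constant factor is gained every $\epsilon^{-1/2}$ layers.

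## 7 Conclusion

At the edge of chaos, width enlarges the stable neighborhood of DONs and FNOs at the rate $\sqrt m/L^2$.

The results have four limitations. We do not quantify how large $m$ must be in terms of $L$. For polynomial constants, a factor $\log^2L$ separates the sufficient radius from the necessary one. The case $q_*=0$, which includes bias-free $\tanh$, is not covered. Finally, the lower bounds concern estimates that hold on the whole ball, and we do not claim that gradient descent visits the unstable points.

## Appendix A. The Variance Map

Symbols introduced inside a proof are local to its appendix.

**Lemma A.1 (Approximate orbits).** *There are $C_0\ge1$, $\eta_0>0$ and $\vartheta\in(0,1)$ with the following property. Suppose that positive numbers $q_1,\dots,q_n$ satisfy*

$$\eta:=|q_1-\bar q_1|+\sum_{l<n}|q_{l+1}-V(q_l)|\le\eta_0 .$$

*Then $\sum_l|q_l-\bar q_l|\le C_0\eta$, and for all $j\le k\le n$,*

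$$\prod_{l=j}^k|V'(q_l)|\le C_0\vartheta^{k-j+1},\qquad C_0^{-1}\le\prod_{l=j}^k\chi(q_l)\le C_0 .$$

*Proof.* The functions $V$ and $\chi$ are smooth and positive on $(0,\infty)$, and $\inf_l\bar q_l>0$. Choose $\vartheta<1$ and $0<t<\frac12\inf_l\bar q_l$ so that $|V'|\le\vartheta$ on $I_l=[\bar q_l-t,\bar q_l+t]$ for all but finitely many $l$. Any product of $k$ consecutive factors $\sup_{I_l}|V'|$ is then at most $C\vartheta^k$.

For small $\eta_0$, induction and the mean value theorem give $q_l\in I_l$ and the first two bounds. Also $|\bar q_l-q_*|\le C\vartheta^l$, so $\sum_l|q_l-q_*|\le C$. The last bound follows because $\log\chi$ is locally Lipschitz and vanishes at $q_*$. ∎

**Verification of Remark 1.** Both examples have the form $\phi=s+\psi$, where $s^2+\sigma_b^2>0$ and $\psi$ is odd, bounded, increasing, and concave on $[0,\infty)$. Hence

$$0\le qV'(q)=\sigma^2\mathbb E[H\psi'(H)\psi(H)]\le\sigma^2\mathbb E\psi(H)^2<V(q).$$

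So $V$ is increasing, and $V(q)/q$ decreases strictly from $\infty$ to $0$. There is thus a unique fixed point $q_*$. It attracts every orbit and has $0\le V'(q_*)<1$.

The equation $q=\mathbb E\phi(H)^2/\mathbb E\phi'(H)^2+\sigma_b^2$ has a positive solution, since its right side is positive at $0$ and is $O(\sqrt q)$ at infinity. Taking $\sigma^2=1/\mathbb E\phi'(H)^2$ at this solution gives $\chi(q_*)=1$.

## Appendix B. Proof of Theorem 1

We treat a forward pass and a tangent vector together as an $m\times2$ matrix with rows $(h,w)$. A *row-wise map* $\Psi$ applies a function $\Psi_i$ to row $i$. For a $2\times2$ covariance $\Lambda$, define its smoothing by

$$(P_\Lambda\Psi)_i(z)=\mathbb E\,\Psi_i(z+\mathsf n),\qquad \mathsf n\sim\mathcal N(0,\Lambda).$$

The artificial noise is a sequence $\xi=(\xi_l)$ of standard Gaussian $m\times2$ matrices, independent of each other and of the initialization.

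### B.1 Noise averages are uniform over all centers

An *instance* of length $n\le L$ consists of matrices $Z_1,\dots,Z_n\in\mathbb R^{m\times2}$, row-wise maps $\Psi_1,\dots,\Psi_n$ with values in $\mathbb R^2$, and covariances $\Gamma_1,\dots,\Gamma_{n+1}$. It determines the deterministic quantities $\Lambda_1=\Gamma_1$ and

$$X_l=(P_{\Lambda_l}\Psi_l)(Z_l),\qquad 
\Lambda_{l+1}=\frac{\sigma^2}{m}\sum_i\operatorname{Cov}\Psi_{l,i}(Z_{l,i}+\mathsf n_l)+\Gamma_{l+1}, \tag{2}$$

where $\mathsf n_l\sim\mathcal N(0,\Lambda_l)$. It also determines a noise process, with $N_1=\xi_1\Gamma_1^{1/2}$ and

$$\zeta_l=\Psi_l(Z_l+N_l)-X_l,\qquad N_{l+1}=M_{l+1}\zeta_l+\xi_{l+1}\Gamma_{l+1}^{1/2}. \tag{3}$$

The *observables* at layer $l$ are the two components of $\Psi_l$ and the functions $\phi'(h)$, $\phi'(h)\phi''(h)$ and $w$. A *test function* is a product of two observables.

**Lemma B.1 (Uniform averaging).** *Consider a deterministic family of $e^{o(m^2)}$ instances. Suppose that $|Z_l|$, $\|\Gamma_l\|$, $\|\Psi_{l,i}(0)\|$ and the Lipschitz constants of the $\Psi_{l,i}$ are bounded independently of $m$. Then w.h.p. over the matrices $M_l$, uniformly over instances, layers and test functions $\Theta$,*

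$$\mathbb E_\xi\Big|\langle\Theta(Z_l+N_l)\rangle-\langle(P_{\Lambda_l}\Theta)(Z_l)\rangle\Big|=o(1),\qquad |\mathbb E_\xi\zeta_l|=o(1).$$

*Proof.* In this proof only, implied constants may depend on $L$ and on the assumed bounds.

W.h.p. all $\|M_j\|\le3\sigma$. When this holds for $j\le l$, the maps $\xi\mapsto N_l,\zeta_l$ are $O(1)$-Lipschitz, and $\mathbb E_\xi|N_l|^2$ and $\mathbb E_\xi|\zeta_l|^2$ are $O(1)$. The Gaussian Poincaré inequality then gives two facts:

- The $\xi$-variances of $\langle\Theta(Z_l+N_l)\rangle$ and of the entries of $\zeta_l^\top\zeta_l/m$ are $O(1/m)$.
- The covariance matrix of each column of $\zeta_l$ has spectral norm $O(1)$.

It therefore suffices to identify the $\xi$-means. They are exact for $l=1$. Suppose the claim holds at layer $l$, and condition on $M_2,\dots,M_l$. Put

$$\zeta^\circ=\zeta_l-\mathbb E_\xi\zeta_l,\qquad N^\circ=M\zeta^\circ+\xi_{l+1}\Gamma_{l+1}^{1/2},\qquad M=M_{l+1}.$$

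On the event $\|M\|\le3\sigma$, which is common to all instances, $|N_{l+1}-N^\circ|=o(1)$. So we may work with $N^\circ$.

Let $g$ be an observable or a sum of two observables, evaluated at $Z_{l+1}+N^\circ$. The covariance bound gives

$$\mathbb E_\xi\|(M-M')\zeta^\circ\|_F^2\le O(1)\,\|M-M'\|_F^2 .$$

Hence the two scalars

$$\big(\mathbb E_\xi|g|^2\big)^{1/2}\qquad\text{and}\qquad\big|\mathbb E_\xi g-\mathbb E_M\mathbb E_\xi g\big|$$

are $O(m^{-1/2})$-Lipschitz functions of $M$. The entries of $M$ have variance $\sigma^2/m$, so each scalar deviates from its mean by more than $t$ with probability at most $2e^{-\Omega(m^2t^2)}$. This survives a union bound over the family if $t\to0$ slowly enough. The second scalar has mean square $O(1/m)$, by the Poincaré inequality applied to each coordinate of $\mathbb E_\xi g$.

It remains to average over $M$ as well as $\xi$. Given $\xi_1,\dots,\xi_l$, the rows of $N^\circ$ are centered Gaussian with covariance $\sigma^2\zeta^{\circ\top}\zeta^\circ/m+\Gamma_{l+1}$. By the induction hypothesis and the variance bound, this covariance differs from $\Lambda_{l+1}$ by $o(1)$ in $L^1(\xi)$.

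Coupling the two Gaussians through the square roots of their covariances shows that the averaged values of $g$ and $|g|^2$ are within $o(1)$ of $(P_{\Lambda_{l+1}}g)(Z_{l+1})$ and $\langle(P_{\Lambda_{l+1}}g^2)(Z_{l+1})\rangle$. Polarization gives the claim for test functions. Taking $g$ to be a component of $\Psi_{l+1}$ gives $|\mathbb E_\xi\zeta_{l+1}|=o(1)$. ∎

### B.2 A small family of noisy networks

Set

$$B_0=\sup_l\bar q_l+1+3C_0,\qquad B=(3\sigma+1)\big(\sqrt{B_0}/\sigma+1\big)+2\sigma_b+B_0+3 .$$

Let $a\in(0,1)$ be a small constant, put $\nu=a/L$, and assume $\epsilon\le\nu^2$. After $a$ and $L$ are fixed, we choose a large cutoff $U\ge\nu^{-2}$ and then let $m\to\infty$. For the rest of this appendix, implied constants are independent of $a,L,U,m$.

Fix the layer $l_0$ at which the tangent vector starts. Let

$$\Gamma_{l_0}=\operatorname{diag}(\nu^2,1),\qquad\Gamma_l=\operatorname{diag}(\nu^2,1/L)\quad(l\ne l_0).$$

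A *scheme* of length $n<L$ specifies, for each $l\le n$:

- numbers $\hat t_l,\hat k_l\in m^{-1}\mathbb Z\cap[-\nu,\nu]$;
- a set $S_l$ of at most $B^2m/U^2$ rows;
- numbers $d_{l,i}\in\nu^2\mathbb Z\cap[-1,1]$ for $i\in S_l$.

Write $\phi_l=\phi-\frac12\hat t_l\phi''$, and let $[w]$ be $w$ clipped to $[-2U,2U]$. The maps of the scheme are

$$\Psi_{l,i}(h,w)=\begin{cases}\big(\phi_l(h),\ \phi_l'(h)[w]-\hat k_l\phi''(h)\big),&i\notin S_l,\\ \big(\phi_l(h),\ d_{l,i}w\big),&i\in S_l.\end{cases}$$

They are Lipschitz uniformly in $m$. Every test function satisfies $|\Theta_i(z)|\le C(1+\|z\|^2)$ with $C$ independent of $U$.

Let $h_1^{\rm init}$ be the first preactivation at initialization. The *run* of a scheme driven by $\xi$ starts at $\tilde Z_1=(h_1^{\rm init},0)+\xi_1\Gamma_1^{1/2}$ and continues by

$$\tilde Z_{l+1}=M_{l+1}\Psi_l(\tilde Z_l)+(b_{l+1},0)+\xi_{l+1}\Gamma_{l+1}^{1/2}. \tag{4}$$

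Under the joint law of the initialization and $\xi$, the rows of $\tilde Z_l$ are i.i.d. $\mathcal N(0,\Sigma_l)$ given the past. Here $\Sigma_1=\operatorname{diag}(\bar q_1,0)+\Gamma_1$ and

$$\Sigma_{l+1}=\frac{\sigma^2}{m}\Psi_l(\tilde Z_l)^\top\Psi_l(\tilde Z_l)+\operatorname{diag}(\sigma_b^2,0)+\Gamma_{l+1},\qquad \Sigma_l=:\begin{pmatrix}q_l&p_l\\p_l&r_l\end{pmatrix}.$$

Let $\omega_l$ be the largest absolute difference, over test functions, between $\langle\Theta(\tilde Z_l)\rangle$ and its expectation for rows of law $\mathcal N(0,\Sigma_l)$. Call the run *typical* if

$$\sum_{l\le n}\min(\omega_l^2,1)\,\mathbf 1\{\operatorname{tr}\Sigma_l\le B_0\}\le a/L .$$

**Lemma B.2 (Small shifts preserve typicality).** *There is $c_2>0$, independent of $a$ and $L$, such that for large $U$ the following holds w.h.p. over the initialization. For every scheme and every shift $\Delta=(\Delta_l)$ with $\sum_l|\Delta_l|^2\le c_2a/(4L)$, the run driven by $\xi+\Delta$ is typical with $\xi$-probability $1-o(1)$, uniformly.*

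*Proof.* When $\operatorname{tr}\Sigma_l\le B_0$, Bernstein's inequality gives

$$\mathbb P(\omega_l>t\mid\text{past})\le Ce^{-2c_2mt^2}\qquad(0<t\le1).$$

So the conditional expectation of $\exp(c_2m\min(\omega_l^2,1))$ is at most a constant. Multiplying over layers shows that a fixed scheme has an atypical run with probability at most $C^Le^{-c_2am/L}$.

With $s=B^2/U^2$, the number of schemes is at most

$$L\Big[(2m+1)^2\big(3e/(s\nu^2)\big)^{sm}\Big]^L .$$

For large $U$ and $m$, this is at most $e^{c_2am/(4L)}$. By Markov's inequality and a union bound, w.h.p. every scheme has $\xi$-probability at most $e^{-c_2am/(2L)}$ of an atypical run.

Finally, the Gaussian density formula and Cauchy–Schwarz give, for any set $\mathcal E$,

$$\mathbb P(\xi+\Delta\in\mathcal E)\le\mathbb P(\xi\in\mathcal E)^{1/2}\exp\Big(\frac m2\sum_l|\Delta_l|^2\Big).$$

For the atypical set, the right side is at most $e^{-c_2am/(8L)}$. ∎

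**Lemma B.3 (Typical runs are bounded).** *For small $a$, a typical run satisfies $\operatorname{tr}\Sigma_l\le B_0$ for $l\le n+1$ and*

$$\sum_{l\le n}(\omega_l+|p_l|)=O(\sqrt a).$$

*Moreover, the conclusions of Lemma A.1 hold for $(q_l)$.*

*Proof.* For $(H,W)\sim\mathcal N(0,\Sigma_l)$, Gaussian integration by parts gives

$$\sigma^2\mathbb E[\phi(H)\phi'(H)W]=V'(q_l)p_l,\qquad \sigma^2\mathbb E[\phi'(H)^2W^2]=\chi(q_l)r_l+O(p_l^2).$$

If $\operatorname{tr}\Sigma_l\le B_0$, the corrections $\hat t_l,\hat k_l$, the clipping and the rows in $S_l$ change the expected second moments by $O(\nu)$. Therefore

$$\begin{aligned}q_{l+1}&=V(q_l)+O(\omega_l+\nu),\\ p_{l+1}&=V'(q_l)p_l+O(\omega_l+\nu),\\ r_{l+1}&=\chi(q_l)r_l+(\Gamma_{l+1})_{22}+O(p_l^2+\omega_l+\nu).\end{aligned}$$

The trace bound holds at layer 1. Suppose it holds through layer $j\le n$. Typicality and Cauchy–Schwarz give $\sum_{l\le j}(\omega_l+\nu)\le2\sqrt a$, so Lemma A.1 applies.

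It yields $q_{j+1}\le\bar q_{j+1}+1$ and, since $p_1=0$, also $\sum_{l\le j+1}|p_l|=O(\sqrt a)$. As $\sum_l(\Gamma_l)_{22}\le2$, we get $r_{j+1}\le C_0(2+O(\sqrt a))\le3C_0$. This proves the trace bound at layer $j+1$. ∎

### B.3 Hiding the perturbation in the noise

**The path and its scheme.** Take any point of $\mathcal B_\epsilon$ and any $w_{l_0}$ with $|w_{l_0}|=a/\sqrt L$. Put $w_l=J_{l,l_0}w_{l_0}$ for $l\ge l_0$ and $w_l=0$ for $l<l_0$. Round the entries of $(h_l,w_l)$ toward zero to multiples of $1/m$, and call the result $Z_l$. We keep the names $h_l,w_l$ for its columns. Rounding contributes only $o(1)$ to the estimates below.

Define a scheme and the covariances (2) recursively from this path. Write $t_l=(\Lambda_l)_{11}$ and $k_l=(\Lambda_l)_{12}$, and set $S_l=\{i:|w_{l,i}|>U\}$. Obtain $\hat t_l,\hat k_l,d_{l,i}$ by rounding $t_l,k_l,\phi'(h_{l,i})$ toward zero on their grids. This gives a scheme of length $n$ provided that

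$$|Z_l|\le B,\qquad\operatorname{tr}\Lambda_l\le B,\qquad t_l\le\nu,\qquad|k_l|\le\nu\qquad(l\le n). \tag{H$_n$}$$

The grid paths satisfying (H$_n$) for some $n<L$ form a deterministic family of $e^{o(m^2)}$ instances. We work on the event where Lemma B.1 holds for this family, Lemma B.2 holds, and

$$\|M_l\|\le3\sigma,\qquad|b_l|\le2\sigma_b,\qquad|h_1^{\rm init}|\le2\sqrt{\bar q_1}.$$

This event has probability $1-o(1)$ and does not depend on the chosen point or tangent vector. On it, (H$_1$) holds. We show that (H$_n$) implies (H$_{n+1}$).

**Step 1: The noise causes almost no bias.** Let $(N,N')\sim\mathcal N(0,\Lambda_l)$ with $l\le n$. For $j=0,1$, Taylor expansion gives

$$\mathbb E\phi_l^{(j)}(h+N)=\phi^{(j)}(h)+O(\nu^2).$$

Also $\mathbb E[\phi_l'(h+N)N']=k_l\mathbb E\phi_l''(h+N)$, which the term $-\hat k_l\phi''$ cancels up to $O(\nu^2)$. Outside $S_l$, clipping costs $O(1/U)=O(\nu^2)$ in $L^2$. On $S_l$, we have $|d_{l,i}-\phi'(h_{l,i})|\le\nu^2$. Thus

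$$\big|X_l-\big(\phi(h_l),\,\phi'(h_l)w_l\big)\big|=O(\nu^2). \tag{5}$$

Next, take $g_1=\phi_l$ and $g_2\in\{\phi_l,\phi_l',\phi''\}$. Taylor expansion and integration by parts give

$$\begin{aligned}\operatorname{Cov}\big(g_1(h+N),g_2(h+N)\big)&=t_l\,g_1'(h)g_2'(h)+O(\nu^2),\\ \operatorname{Cov}\big(\phi_l(h+N),\phi_l'(h+N)N'\big)&=k_l\,\phi'(h)^2+O(\nu^2).\end{aligned}$$

Put $\chi_l=\sigma^2\langle\phi'(h_l)^2\rangle$ and $\mu_l=\sigma^2\langle\phi'(h_l)\phi''(h_l)w_l\rangle$. Substituting in (2) gives

$$t_{l+1}=\chi_lt_l+O(\nu^2),\qquad k_{l+1}=\chi_lk_l+\mu_lt_l+O(\nu^2). \tag{6}$$

The rows in $S_l$ are absorbed in the error, because $\frac1m\sum_{i\in S_l}(1+|w_{l,i}|)=O(1/U)$.

**Step 2: The path plus noise is a shifted run.** Define

$$e_1=Z_1-(h_1^{\rm init},0),\qquad e_{l+1}=Z_{l+1}-M_{l+1}X_l-(b_{l+1},0),\qquad\Delta_l=e_l\Gamma_l^{-1/2}.$$

Comparing (3) with (4) shows that the run driven by $\xi+\Delta$ is exactly $\tilde Z_l=Z_l+N_l$. The shift depends on the weights, but not on $\xi$.

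By (5) and $\epsilon\le\nu^2$, each column of $e_l$, $l\le n$, has size $O(\nu^2)$. The one exception is the second column of $e_{l_0}$, which has size $O(a/\sqrt L)$. Hence

$$\sum_{l\le n}|\Delta_l|^2=O\big(L\nu^2+L^2\nu^4+a^2/L\big)=O(a^2/L).$$

For small $a$, Lemma B.2 applies. Together with Lemma B.1, it provides a value of $\xi$ for which the run is typical and

$$\big|\langle\Theta(\tilde Z_l)\rangle-\langle(P_{\Lambda_l}\Theta)(Z_l)\rangle\big|\le\nu^2 \tag{7}$$

for all test functions and all $l\le n$. Fix this value.

**Step 3: The noise stays small.** Apply (7) to $\phi'(h)^2$ and to $\phi'(h)\phi''(h)w$. By (H$_n$), smoothing changes their averages by $O(\nu)$. Therefore

$$\chi_l=\chi(q_l)+O(\omega_l+\nu),\qquad\mu_l=O(|p_l|+\omega_l+\nu).$$

By Lemma B.3, every product of consecutive $\chi_l$ is at most $2C_0$, and $\sum_l|\mu_l|=O(\sqrt a)$. Since $t_1=\nu^2$ and $k_1=0$, the recursions (6) give

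$$t_{n+1}=O(L\nu^2)=O(a\nu),\qquad|k_{n+1}|=O(\sqrt a\,\nu).$$

Both are at most $\nu$ for small $a$.

**Step 4: The path stays bounded.** Apply (7) to the squares of the components of $\Psi_n$. Splitting second moments into squared means and variances gives

$$\sigma^2|X_n|^2+\operatorname{tr}\Lambda_{n+1}\le\operatorname{tr}\Sigma_{n+1}+O(\nu^2)\le B_0+O(\nu^2).$$

So $\operatorname{tr}\Lambda_{n+1}\le B$. By (5) and $\|A_{n+1}\|\le3\sigma+1$,

$$|Z_{n+1}|\le(3\sigma+1)\big(\sqrt{B_0}/\sigma+1\big)+2\sigma_b+1\le B .$$

This proves (H$_{n+1}$), and hence (H$_L$).

Undoing the rounding gives $|h_l|\le B+1$ and $\|J_{l,l_0}\|\le(B+1)\sqrt L/a$. A union bound over $l_0$ proves Theorem 1 with $c=a^2$. ∎

## Appendix C. Proof of Theorem 2

We use the following form of the master theorem (Yang, 2020; also Yang and Hu, 2021).

**Master theorem.** *Start from finitely many independent $m\times m$ matrices with i.i.d. $\mathcal N(0,\sigma^2/m)$ entries and independent vectors with i.i.d. Gaussian entries. Generate finitely many further vectors by entrywise pseudo-Lipschitz maps and by products with these matrices or their transposes. Then the empirical average of any pseudo-Lipschitz function of the vectors converges almost surely to its expectation under limit variables $\mathsf Z^x$, defined as follows. Entrywise maps act directly on the limit variables, and*

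$$\mathsf Z^{Mx}=\hat{\mathsf Z}^{Mx}+\sigma^2\sum_y\mathsf Z^y\,\mathbb E\frac{\partial\mathsf Z^x}{\partial\hat{\mathsf Z}^{M^\top y}},$$

*where the sum runs over earlier products $M^\top y$. The hatted variables are centered and jointly Gaussian, with $\mathbb E\hat{\mathsf Z}^{Mx}\hat{\mathsf Z}^{Mx'}=\sigma^2\mathbb E\mathsf Z^x\mathsf Z^{x'}$. The same rules hold with $M$ and $M^\top$ exchanged. Hatted families belonging to different matrices, or to a matrix and its transpose, are independent of each other and of the initial vectors.*

Say that a preactivation and a tangent vector are *in state $(q,r)$* if their limit variables are independent with laws $\mathcal N(0,q)$ and $\mathcal N(0,r)$.

**Lemma C.1 (Gain in one block).** *There are constants $T_0,C_1$ and $g>1$ with the following property. Let $T\ge T_0$. Number a block of consecutive layers $1,\dots,T+1$, and suppose that the weights after its first layer have not yet been used. Suppose that layer 1 is in state $(q,r)$ with $|q-q_*|\le1/T$ and $r>0$.*

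*Then there are perturbations of $M_2,\dots,M_T$, of rank at most one and w.h.p. of norm at most $C_1/T^2$, that put layer $T+1$ in a state $(q',r')$ with $|q'-q_*|\le1/T$ and $r'\ge gr$.*

*Proof.* Rescale the tangent vector so that $r=1$. Let $\tau=aT^{-5/2}$, where $a$ is a small constant and $T_0$ is chosen after $a$. Implied constants are independent of $a$ and $T$.

**Step 1: Construction.** Let $(h_l^0,w_l^0)$ be the unperturbed forward and tangent passes starting from layer 1. Take a fresh standard Gaussian vector $p_T$ and $s_T=0$, and compute backward:

$$\begin{aligned}y_l&=\phi'(h_l^0)p_l,&z_l&=\phi'(h_l^0)s_l+\phi''(h_l^0)w_l^0p_l,\\ p_{l-1}&=M_l^\top y_l,&s_{l-1}&=M_l^\top z_l .\end{aligned}$$

The perturbed passes start from $(h_1,w_1)=(h_1^0,w_1^0)$ and obey

$$h_{l+1}=M_{l+1}\phi(h_l)+b_{l+1}+\tau z_{l+1},\qquad w_{l+1}=M_{l+1}\big(\phi'(h_l)w_l\big)\qquad(l<T). \tag{8}$$

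Layer $T+1$ is computed without perturbation.

**Step 2: Limit variables.** Capital letters denote limit variables. The correction terms in the backward pass vanish, because the relevant derivatives are linear in the centered variables $P_l,S_l$. So $P_l,S_l$ are centered Gaussians independent of $(H_l^0,W_l^0)$. They are uncorrelated with each other, since $W_l^0$ is centered and independent of $H_l^0$.

The variances $q_l^0$ of $H_l^0$ satisfy $|q_l^0-q_*|\le\vartheta^{l-1}/T$. Every product of consecutive $\chi(q_l^0)$ is therefore $1+O(1/T)$, and the variance recursions give

$$\mathbb EP_l^2=1+O(1/T),\qquad\mathbb E(W_l^0)^2=1+O(1/T),\qquad\mathbb ES_l^2=O(T).$$

In particular, $\|Z_l\|_{L^k}=O(\sqrt T)$ for each fixed $k$.

We claim that

$$H_l=\hat H_l+\beta_lZ_l,\qquad W_l=\hat W_l+\gamma_lY_l ,$$

where $(H_l^0,\hat H_l)$, $(W_l^0,\hat W_l)$, $P_l$ and $S_l$ are independent centered Gaussians. Here $\hat H_l$ includes the bias, $\beta_1=\gamma_1=0$, and

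$$\beta_{l+1}=\lambda_l\beta_l+\tau,\qquad\gamma_{l+1}=\lambda_l\gamma_l+\mu_l\beta_l, \tag{9}$$

with

$$\lambda_l=\sigma^2\mathbb E[\phi'(H_l)\phi'(H_l^0)],\qquad\mu_l=\sigma^2\mathbb E[\phi''(H_l)\phi''(H_l^0)W_lW_l^0].$$

To prove this by induction, note that flipping the signs of $(W_l^0,\hat W_l,P_l)$ preserves the joint law, fixes $H_l$ and negates $W_l$. The covariances between the two pairs therefore vanish at the next layer. The correction coefficients $\mathbb E\,\partial_{P_l}\phi(H_l)$ and $\mathbb E\,\partial_{S_l}(\phi'(H_l)W_l)$ vanish for the same reason. The two remaining coefficients give (9).

The matrix $M_{T+1}$ is not used in the backward pass, so layer $T+1$ has no correction terms. It is in state $(q_{T+1},r_{T+1})$, where we write

$$q_l=\mathbb E\hat H_l^2,\qquad r_l=\mathbb E\hat W_l^2,\qquad\Delta_l=\mathbb E(\hat H_l-H_l^0)^2,\qquad o_l=\mathbb E\hat W_lW_l^0 .$$

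**Step 3: Estimates.** We prove by induction that

$$0\le\beta_l\le\sqrt a\,T^{-3/2},\qquad0\le\gamma_l\le T^{-1/2},\qquad\Delta_l\le1/T,\qquad r_l\le2 . \tag{10}$$

These hold at $l=1$. Assume them through layer $l$.

Let $\Theta$ be a function of $(H_l^0,\hat H_l,W_l^0,\hat W_l)$ with bounded moments. Given these four variables, $Z_l$ is centered. So if $|\psi''(t)|\le C(1+|t|)$, Taylor expansion gives

$$\mathbb E\big[(\psi(H_l)-\psi(\hat H_l))\Theta\big]=O(\beta_l^2T)=O(aT^{-2}). \tag{11}$$

If $\psi'$ is bounded, integration by parts in $P_l$ gives

$$\gamma_l\,\mathbb E[\psi(H_l)\Theta P_l]=O(\gamma_l\beta_l)=O(T^{-2}). \tag{12}$$

*Forward variance.* By (11), $q_{l+1}=V(q_l)+O(aT^{-2})$. Since $V$ contracts near $q_*$,

$$|q_{l+1}-q_{l+1}^0|=O(aT^{-2}). \tag{13}$$

Thus products of consecutive $\chi(q_j)$ are also $1+O(1/T)$.

*Distance between the forward passes.* Put $D=\hat H_l-H_l^0$ and $H^t=H_l^0+tD$ for $t\in[0,1]$. Then

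$$\operatorname{Var}H^t=q_*+O(1/T),\qquad\mathbb E[H^tD]=\tfrac12(q_l-q_l^0)+\big(t-\tfrac12\big)\Delta_l .$$

Integration by parts gives

$$\sigma^2\mathbb E[\phi'(H^t)^2D^2]=\chi(\operatorname{Var}H^t)\Delta_l+O\big((\mathbb E[H^tD])^2\big).$$

Now use $(\phi(\hat H_l)-\phi(H_l^0))^2\le\int_0^1\phi'(H^t)^2D^2\,dt$ together with (11). We obtain

$$\Delta_{l+1}\le(1+C/T)\Delta_l+CaT^{-2},\qquad\text{so}\qquad\Delta_{l+1}=O(a/T).$$

*The coefficients in (9).* We have $\mathbb E(H_l-H_l^0)^2=O(1/T)$. The identity $2uv=u^2+v^2-(u-v)^2$ then shows that $\lambda_l=1+O(1/T)$, and the same holds with $\hat H_l$ in place of $H_l$. By (11) and (12),

$$o_{l+1}=(1+O(1/T))\,o_l+O(T^{-2}).$$

Since $o_1=1$, this gives $o_l\asymp1$. Consequently

$$\mu_l=\sigma^2\mathbb E[\phi''(H_l^0)^2]\,o_l+O(T^{-1/2})\asymp1 .$$

The lower bound on $\mu_l$ is where we use that $\phi$ is not affine. The recursions (9) now yield

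$$\beta_{l+1}\asymp l\tau,\qquad\gamma_{l+1}\asymp l(l-1)\tau . \tag{14}$$

*Tangent variance.* Expand $r_{l+1}=\sigma^2\mathbb E[\phi'(H_l)^2(\hat W_l+\gamma_lY_l)^2]$. Apply (11) to the first term and (12) to the cross term. This gives

$$r_{l+1}=\chi(q_l)r_l+\big(\sigma^2\mathbb E\phi'(H_l^0)^4+O(T^{-1/2})\big)\gamma_l^2+O(T^{-2}). \tag{15}$$

The coefficient of $\gamma_l^2$ lies between two positive constants.

By (14) and (15), we have $\beta_{l+1}=O(aT^{-3/2})$, $\gamma_{l+1}=O(aT^{-1/2})$ and $r_{l+1}\le1+O(a^2+1/T)$. Together with the bound on $\Delta_{l+1}$, this closes the induction (10) for small $a$ and large $T$.

**Step 4: The gain.** By (14), $\sum_{l\le T}\gamma_l^2\asymp\tau^2T^5=a^2$. So for large $T_0$, (15) gives

$$r_{T+1}\ge1+ca^2-C/T\ge1+ca^2/2=:g .$$

Also $|q_{T+1}-q_*|\le1/T$ by (13).

**Step 5: Realization by weights.** Let $u_l=\phi'(h_l)w_l$, and let $x_l$ be the component of $\phi(h_l)$ orthogonal to $u_l$. For $l<T$, set

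$$E_{l+1}=\tau\,z_{l+1}x_l^\top/\|x_l\|^2 .$$

Then $E_{l+1}\phi(h_l)=\tau z_{l+1}$ and $E_{l+1}u_l=0$. So (8) gives exactly the forward and tangent passes of the perturbed network.

By the sign symmetry, $\langle\phi(h_l)u_l\rangle\to0$, while $|u_l|$ has a positive limit. Hence $|x_l|^2\to\mathbb E\phi(H_l)^2\ge c$, and w.h.p.

$$\|E_{l+1}\|=\tau|z_{l+1}|/|x_l|\le C_1T^{-2}.\qquad∎$$

**Proof of Theorem 2.** Leave the first $n=\lceil L/2\rceil$ layers unperturbed. On them, run the backward pass $y_l=\phi'(h_l)p_l$, $p_{l-1}=M_l^\top y_l$ from a fresh standard Gaussian $p_n$. Start the tangent pass at $w_1=y_1$.

As in Step 2, $W_l=\hat W_l+\gamma_lY_l$, now with $\gamma_1=1$, $r_1=0$ and

$$\gamma_{l+1}=\chi(\bar q_l)\gamma_l,\qquad r_{l+1}=\chi(\bar q_l)r_l+\sigma^2\gamma_l^2\,\mathbb E\phi'(H_l)^4\,\mathbb EP_l^2 .$$

Lemma A.1 gives $\gamma_l\asymp1$ and $\mathbb EP_l^2\asymp1$. So $|w_1|\le C$ w.h.p., and layer $n+1$ is in state $(\bar q_{n+1},r)$ with $r\ge cL$.

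Let $T=\max\{T_0,\lceil\sqrt{2C_1/\epsilon}\rceil\}$, so that $T\le C/\sqrt\epsilon$. Append an auxiliary layer $L+1$, and apply Lemma C.1 to $\lfloor(L-n)/T\rfloor$ consecutive blocks. If there is at least one block, then $n\ge T$. In that case $|\bar q_{n+1}-q_*|\le C\vartheta^T\le1/T$, after enlarging $T_0$ if necessary, so the lemma applies to the first block.

The remaining unperturbed layers change $r$ by a bounded factor. Thus $|\alpha_L|\asymp1$ and

$$\sigma^2|\phi'(h_L)w_L|^2\longrightarrow r_{L+1}\ge cL\,g^{\lfloor(L-n)/T\rfloor}\ge cL\exp(cL\sqrt\epsilon).$$

Since $\phi'(h_L)w_L=(\partial\alpha_L/\partial h_1)w_1$, the theorem follows. ∎

## Appendix D. Analysis for DONs and FNOs

### D.1 Proof of Theorem 3

Apply Theorem 1 to each backbone and each training input. Put $A_1=W_1/\sqrt m$ and $\alpha_0=\sqrt{m/d}\,x$. Let dots denote derivatives along a unit direction in parameter space. In both models, $\sum_l\|\dot A_l\|^2\le2/m$. The chain rule gives

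$$\dot h_k=\sum_{l\le k}J_{k,l}\dot A_l\alpha_{l-1},\qquad
\ddot h_k=\sum_{2\le l\le k}J_{k,l}\Big(2\dot A_l\dot\alpha_{l-1}+A_l\big(\phi''(h_{l-1})\dot h_{l-1}^2\big)\Big).$$

Cauchy–Schwarz gives $\|\dot h_k\|\le CL$. Since $\|\dot h^2\|\le\|\dot h\|^2$, it follows that $\|\ddot h_k\|\le CL^{7/2}$. Part 1 now follows, for large $m$, from

$$\sqrt m\,\dot f=\dot v^\top\alpha_L+v^\top\dot\alpha_L,\qquad\sqrt m\,\ddot f=2\dot v^\top\dot\alpha_L+v^\top\ddot\alpha_L .$$

For two points $\theta$ and $\theta+\delta$ of the ball, write $G'=G(\theta+\delta)$ and $\mathcal R=G'-G-\nabla G^\top\delta$. Then

$$\mathcal L(\theta+\delta)-\mathcal L(\theta)-\nabla\mathcal L(\theta)^\top\delta=\overline{(G'-G)^2}+2\,\overline{(G-y)\mathcal R}. \tag{16}$$

The ball is convex. So for large $m$, part 1 gives $|G'-G|\le C\|\delta\|$ and $|\mathcal R|\le C\|\delta\|^2$ in both models. This proves part 2.

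Now let $\|\delta\|\le\rho_2$ and $\eta=L^{7/2}\|\delta\|^2/\sqrt m$. For an FNO, $\mathcal R=O(\eta)$. For a DON, expanding each product $f_kg_k$ gives $\mathcal R=X(\delta)+O(\eta)$. On $Q_\kappa(\theta)$, the last term of (16) is therefore at least $-C\eta$. With the stated choices of $\rho_2$,

$$(G'-G)^2\ge(\nabla G^\top\delta)^2-C\rho_2|\mathcal R|\ge(\nabla G^\top\delta)^2-C\eta .$$

Jensen's inequality and the cosine condition give $\overline{(\nabla G^\top\delta)^2}\ge\kappa^2\|\nabla\bar G\|^2\|\delta\|^2$. This proves part 3. ∎

### D.2 Proof of Theorem 4

Perturb the FNO backbone, or the DON branch, as in Theorem 2, and keep its heads at their initial values. The head vectors are independent of $\alpha_L$, so their outputs are $o(1)$ w.h.p. For a DON, leave the trunk backbone unchanged and move its first head by $\rho_1/2$ along the last trunk activation, so that $g_1\ge c$.

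Call the resulting point $\theta^\star$. Let $\theta_f$ denote the branch parameters of a DON, or all the parameters of an FNO. At $\theta^\star$,

$$G=o(1),\qquad\|\nabla_{\theta_f}G\|\ge c,\qquad\|\nabla G\|=(1+o(1))\|\nabla_{\theta_f}G\| .$$

For a unit vector $w$, the unit direction $\dot W_1=wx^\top/\sqrt d$ produces $\dot h_1=w$. Taking the mixed derivative with respect to $W_1$ and $v$ gives

$$\|\nabla^2f\|\ge\frac1{\sqrt m}\Big\|\frac{\partial\alpha_L}{\partial h_1}\Big\| ,$$

which proves part 1. The same mixed derivative shows that $\mathbf H=\nabla^2_{\theta_f}G$ satisfies

$$\|\mathbf H\|\ge c\sqrt{L/m}\,\exp(cL\sqrt\epsilon). \tag{17}$$

Let $u=\nabla_{\theta_f}G/\|\nabla_{\theta_f}G\|$ and $\kappa'=\kappa\|\nabla G\|/\|\nabla_{\theta_f}G\|=\kappa+o(1)$. For a unit vector $e\perp u$ in the $\theta_f$ coordinates, put

$$\delta_\pm=\kappa'u\pm\sqrt{1-\kappa'^2}\,e .$$

These directions have cosine exactly $\kappa$ with $\nabla G$. For a DON they also have $X(\delta_\pm)=0$. Hence $\theta^\star+t\delta_\pm\in Q_\kappa(\theta^\star)\cap\mathcal B_\epsilon$ for small $t>0$. Letting $t\to0$ in (1) gives

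$$2(G-y)\,\delta_\pm^\top\mathbf H\delta_\pm\ge-c_1/\sqrt m .$$

Using both labels and $|G|\le1/2$, we get $|\delta_\pm^\top\mathbf H\delta_\pm|\le c_1/\sqrt m$. Adding and subtracting the two quadratic forms yields

$$\big|\kappa'^2u^\top\mathbf Hu+(1-\kappa'^2)e^\top\mathbf He\big|\le\frac{c_1}{\sqrt m},\qquad2\kappa'\sqrt{1-\kappa'^2}\,|u^\top\mathbf He|\le\frac{c_1}{\sqrt m}.$$

The output is linear in the head vectors of $\theta_f$, so some unit $e\perp u$ has $e^\top\mathbf He=0$. This choice bounds $|u^\top\mathbf Hu|$ by $Cc_1/\sqrt m$. The two inequalities then bound $|e^\top\mathbf He|$ and $|u^\top\mathbf He|$ in the same way for every unit $e\perp u$. Thus $\|\mathbf H\|\le Cc_1/\sqrt m$, and (17) proves part 2. ∎
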